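# Invertible Generators Are Hard to Learn, Until Their Weights Are Perturbed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai, Ma and Risteski showed that a GAN with suitable discriminators learns an invertible neural network generator from polynomially many samples, provided that training succeeds. They asked whether training can be done efficiently. We answer this question for leaky ReLU generators, both in the worst case and in smoothed analysis.

In the worst case the answer is no. Under a standard cryptographic assumption, no polynomial-time algorithm learns $d$-dimensional invertible generators to Wasserstein distance $d^{1/2-\eta}$, although $O(\sqrt d)$ is trivial. This holds for constant depth, standard Gaussian latent variables, and square weights with all singular values in $[1/2,2]$.

After a small perturbation the answer is yes. Take any well-conditioned invertible or injective generator with fixed depth, proportional widths and bounded mean preactivations. Add Gaussian noise of arbitrarily small constant operator norm to its weights. With high probability, the resulting generator can be learned to Wasserstein distance $\varepsilon$ in time $\mathrm{poly}(d,1/\varepsilon)$ from its outputs alone.

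## 1 Introduction

A generative adversarial network (GAN) can fail to learn a distribution for two reasons. Its training objective may be small at a wrong distribution, or the objective may be hard to minimize. This paper studies the second obstacle for a class of deep generators in which the first is known to be absent.

### 1.1 Background on restricted approximability

A discriminator class $\mathcal F$ defines the distance
$$W_{\mathcal F}(p,q)=\sup_{f\in\mathcal F}|\mathbb E_pf-\mathbb E_qf|.$$
Bai, Ma and Risteski [1] say that $\mathcal F$ has *restricted approximability* for a generator class if $W_{\mathcal F}$ is comparable to the Wasserstein distance $W_1$ on that class. For invertible feedforward generators they construct discriminators of polynomial complexity with $W_1^2\lesssim W_{\mathcal F}$. Small training loss then excludes mode collapse.

They leave open the design of an efficient algorithm that attains small training loss [1, Section 4.1]. They also conjecture that mode collapse in practice comes from optimization. Their experiments on invertible generators use leaky ReLU with slope $1/2$ and singular values in $[1/2,2]$.

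### 1.2 The complexity of training

Theorem 3.1 shows that, with exactly these parameters and a large enough constant depth, no efficient algorithm does substantially better than a point mass at the mean. The learner may output any efficient sampler. The theorem also covers slightly rounded activations, to which the theory of [1] applies. So a GAN can have restricted approximability and generalize, and still be impossible to train.

Theorem 4.1 shows that the hard instances are fragile. Small random perturbations of *any* network satisfying the same kind of bounds are learnable in polynomial time. The theorem includes injective generators, whose distributions have no density. It requires no sparsity, orthogonality, expansion or observation of hidden layers.

### 1.3 Design of the hard instances and the algorithm

A well-conditioned invertible network has difficulty hiding a computation. It cannot erase intermediate values, and every coordinate it might use as workspace already holds noise of constant size. We compute in spite of this noise, using the jump that leaky ReLU creates in a density, and then undo the computation. A commutator of two shifted activations removes the remaining traces of the key exactly.

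The algorithm uses the same jump. A jump in the density of a hidden unit makes the characteristic function decay like $1/t$ along one line, which we call a *ridge*. In a hard instance, jumps from different layers cancel. After perturbation, the ridges correspond exactly to the units of the last hidden layer. We locate them at constant frequency, follow them to high frequency, and invert the layer.

### 1.4 Related work

Statistical guarantees for leaky ReLU generators appear in [2]. Efficient algorithms are known for generators with no hidden layer [3, 4], for smoothed polynomial transformations [5], and for sparse random networks [6]. Allen-Zhu and Li [7] treat any constant depth, assuming sparse activations and an observed image of every hidden layer.

Chen, Li and Li [8] prove statistical query lower bounds for ReLU generators and ask whether smoothing can circumvent them. Theorem 4.1 answers the analogous question for well-conditioned injective leaky ReLU networks. The lower bounds of [8, 9] do not impose invertibility with constant condition number, and [10] concerns supervised learning.

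Several ingredients have precedents:

- Pseudorandom functions were used against distribution learning in [11].
- Computing in occupied registers comes from [12, 13].
- Suppressing a label near orthant boundaries comes from [14, 15].
- Characteristic functions are used for independent component analysis in [16].
- Lemma B.1 is related to lower bounds for random features [17].
- Lemma 4.4 combines Poincaré moment bounds in the spirit of [18, 19] with the proof of the dual Sudakov inequality [20].

## 2 Preliminaries and Notation

Fix $\alpha\in(0,1)$ and let $\sigma(t)=\max(t,\alpha t)$. A generator of depth $\ell$ and widths $n=d_0\le\dots\le d_\ell$ maps $H_0=Z\sim\mathsf N(0,I_n)$ to $X=Y_\ell$ by
$$Y_k=W_k(H_{k-1}-\mathbb EH_{k-1})+b_k,\qquad H_k=\sigma(Y_k).\tag{1}$$
Every feedforward network can be written in this form, and $b_k$ is the vector of mean preactivations. We call the generator **$(R,B)$-regular** if all singular values of the $W_k$ lie in $[1/R,R]$, all $\|b_k\|_\infty\le B$, and $d_\ell\le Bn$. It is **invertible** if, in addition, all widths are equal.

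**Rounded activations.** The map $\iota=-\sigma/\sqrt\alpha$ is an involution. In the coordinates $u=t-\iota(t)$ and $v=t+\iota(t)$, its graph is $v=-\frac{1-\sqrt\alpha}{1+\sqrt\alpha}|u|$. Replace $|u|$ near zero by an even, 1-Lipschitz $C^2$ spline. This gives a $C^2$ activation $\sigma_1$, with slopes in $[\alpha,1]$, that equals $\sigma$ outside $[-1,1]$. Put $\sigma_\omega(t)=\omega\sigma_1(t/\omega)$ and $\sigma_0=\sigma$. The graph remains symmetric, so
$$\sigma_\omega\big(-\sigma_\omega(t)/\sqrt\alpha\big)=-\sqrt\alpha\,t.\tag{2}$$

**Miscellaneous notation.** Norms are Euclidean or operator norms unless marked. Constants $c,C>0$ may change from line to line. They may depend on the parameters declared fixed, but never on the dimension or the target accuracy $\varepsilon$. Real numbers are given to polynomially many bits.

We use Gaussian concentration and the Gaussian Poincaré inequality freely. We also use [21, Theorem 4.1.1]: for $r_1\times r_2$ matrices $T_a$ and independent standard Gaussians $g_a$,
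$$\mathbb E\Big\|\sum g_aT_a\Big\|\le\sqrt{2v\log(r_1+r_2)},\qquad v=\max\Big\{\Big\|\sum T_aT_a^\top\Big\|,\Big\|\sum T_a^\top T_a\Big\|\Big\}.\tag{3}$$

## 3 Hardness for Invertible Generators

**Assumption 1.** There is a family $f_K:\{\pm1\}^m\to\{\pm1\}$, computed by majority circuits of constant depth and polynomial size, such that no polynomial-time oracle algorithm distinguishes $f_K$, for a random key $K$, from a random function with non-negligible advantage.

This follows from the decisional Diffie–Hellman assumption or from the hardness of factoring Blum integers [22].

**Theorem 3.1.** *Under Assumption 1, for every $\alpha$ there are constants $\ell,B$ with the following property. Fix $\eta>0$, and let the activation be $\sigma_\omega$ with $0\le\omega\le d^{-\eta}$. Let $\mathcal G$ be the class of distributions of invertible $(1/\alpha,B)$-regular generators of depth $\ell$ on $\mathbb R^d$. No polynomial-time algorithm, given samples from an arbitrary $p\in\mathcal G$, outputs with probability $2/3$ a circuit that samples a distribution $q$ with*
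$$W_1(p,q)\le d^{1/2-\eta}.$$

The proof rests on an exact gate. Define
$$\psi=\sigma_\omega\circ\sigma_\omega,\qquad\psi_u(y)=-\psi(-y-u)-u,\qquad\Theta_u=\psi^{-1}\circ\psi_u^{-1}\circ\psi\circ\psi_u.$$
The increasing bijection $\psi$ moves only points below $C\omega$, and $\psi_u$ moves only points above $-u-C\omega$. Bijections with disjoint supports commute. Hence
$$\Theta_u=\mathrm{id}\quad\text{whenever }u\le-2C\omega.\tag{4}$$

**Lemma 3.2.** *Let $f:\{\pm1\}^m\to\{\pm1\}$ have a majority circuit of constant depth and polynomial size. There is $\kappa\ge1/\mathrm{poly}(m)$ such that, for $\omega\le\kappa^3$, some invertible $(1/\alpha,C)$-regular generator of constant depth computes*
$$(x,a,e,y)\mapsto\big(x,a,e,\ \Theta_{\kappa f(\operatorname{sign}x)-\pi(x,a)}(y)\big)\tag{5}$$
*outside a set of Gaussian measure $e^{-cm}$. Here $x\in\mathbb R^m$, $e\in\mathbb R^{\mathrm{poly}(m)}$ and $a,y\in\mathbb R$. The function $\pi$ is efficiently computable, and $|\pi|\le C\omega$ on*
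$$\Omega=\{|a|\le\kappa,\ \min_j|x_j|\ge3/m\}.$$
*The dimension, $\kappa$ and $\pi$ depend on the circuit only through the bounds on its size and depth.*

A sample of (5) can therefore be simulated with one query to $f$. Both proofs are in Appendix A.

As in [1], the training loss of $q$ is $\mathbb E_{\hat q^N}W_{\mathcal F}(\hat p^N,\hat q^N)$, where hats denote empirical distributions. Let $R_N$ be the largest Rademacher complexity of $\mathcal F$ over $\mathcal G$.

**Corollary 3.3.** *In the setting of Theorem 3.1, suppose that $W_1^2\le CW_{\mathcal F}$ on $\mathcal G$ and that $R_N\le1$ for some $N=\mathrm{poly}(d)$. Then the true generator has expected training loss at most $4$. Yet no polynomial-time algorithm finds, for every $p\in\mathcal G$ and with probability $3/4$, a $q\in\mathcal G$ with training loss at most $d^{1-\eta}$.*

*Proof.* By symmetrization, $\mathbb EW_{\mathcal F}(q,\hat q^N)\le2$ for every $q\in\mathcal G$. This gives the first claim. By the triangle and Markov inequalities, such an algorithm would achieve $W_1(p,q)\le Cd^{(1-\eta)/2}$ with probability $2/3$. This contradicts Theorem 3.1 with $\eta/3$ in place of $\eta$. ∎

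Take $\omega=d^{-\eta}$ and absorb $\sigma_\omega(0)$ into the biases. Our generators then satisfy the invertibility assumption of [1], with $R_W=\kappa_\sigma=1/\alpha$, $\delta=1$, $\beta_\sigma=O(d^\eta)$ and $R_b=O(\sqrt d)$ in their notation. At fixed depth their covering argument is polynomial in these parameters. So the corollary applies to their log-density discriminators.

## 4 Polynomial-Time Learning for Smoothed Generators

**Assumption 2.** Fix $\ell,R,B\ge1$ and $0<\rho\le1/(6R\sqrt B)$. Let $(\bar W_k,b_k)_{k\le\ell}$ be an arbitrary $(R,B)$-regular generator with activation $\sigma$. The data come from (1) with the same $b_k$ and with
$$W_k=\bar W_k+\rho\,\Gamma_k,$$
where the $\Gamma_k$ have independent $\mathsf N(0,1/n)$ entries. The learner knows only the constants and the widths.

**Theorem 4.1.** *There is an algorithm with the following guarantee under Assumption 2, for large $n$ and with probability $1-1/n$ over the perturbation. For every $\varepsilon\in(0,1)$, it uses $(n/\varepsilon)^C$ samples and time. With probability $9/10$ it outputs a generator of the same architecture whose distribution $q$ satisfies $W_2(p,q)\le\varepsilon$.*

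*It also outputs an encoder that recovers each of $H_1,\dots,H_{\ell-1}$ from $X$ to $L^2$ error $\varepsilon$, up to permutation and positive rescaling of the units.*

### 4.1 Ridges of the characteristic function

Let $H\in\mathbb R^d$ be a hidden layer and let $\Phi(\xi)=\mathbb Ee^{i\xi\cdot H}$. The next two lemmas hold with probability $1-O(n^{-3})$ over the perturbation.

**Lemma 4.2 (Every unit has a ridge).** *We have $\operatorname{Cov}H\succeq cI$. For each $j$ there are $\varrho_j\in[c,C]$ and a symmetric matrix $S_j$, with kernel $\mathbb Re_j$ and all other eigenvalues in $[c,C]$, such that for $|t|\ge C$ and $\|w\|\le c$:*

*(a) $|\Phi(te_j+w)|\ge c/|t|$ and $\nabla\log|\Phi|(te_j+w)=-S_jw+O(\|w\|^2+|t|^{-1/2})$;*

*(b) $it\,\Phi(te_j)=\varrho_j+O(|t|^{-1/2})$ and $\partial_t\log\Phi(te_j)=O(|t|^{-1/2})$.*

**Lemma 4.3 (There are no other ridges).** *Fix $c'>0$. Suppose that $c'\le\|\xi\|\le1/c'$ and that $|\Phi(t\xi)|\ge c'/t$ at both $t=n^2$ and $t=n^6$. Then $\xi$ is within $O(n^{-3/2})$ of a coordinate axis.*

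### 4.2 Finding the ridges

A random point is exponentially unlikely to lie near a ridge. The next lemma supplies a polynomial list of starting points. For a random vector $X$ with covariance $\Sigma$, put
$$\Psi(\zeta)=e^{\zeta^\top\Sigma\zeta/2}\,\mathbb Ee^{i\zeta\cdot(X-\mathbb EX)}.$$

**Lemma 4.4.** *Let $X\in\mathbb R^d$ be a $C$-Lipschitz image of a standard Gaussian, and fix $T,\varepsilon_1>0$. From samples, one can compute in time $\mathrm{poly}(d)$ a list of points in the ball of radius $T$ with the following property. For each $\zeta^*$ in that ball, with probability $1-d^{-3}$, some listed $\zeta$ satisfies*
$$|\Psi(\zeta)-\Psi(\zeta^*)|+\|\nabla\Psi(\zeta)-\nabla\Psi(\zeta^*)\|\le\varepsilon_1.$$

The listed point need not be close to $\zeta^*$. However, a point on a ridge is approximately determined by $\nabla\log|\Psi|$ at that point.

**Algorithm 1 (One layer).** The input consists of samples of $X=AH+b$, where $A$ is square and well conditioned. Write $f(\zeta)=\log|\mathbb Ee^{i\zeta\cdot X}|$.

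1. Compute the list of Lemma 4.4. Replace each point $\zeta$ by $\Sigma^{-1}\nabla\log|\Psi|(\zeta)$.
2. From each point, iterate $\zeta\leftarrow(1+\theta^2)(\zeta+\theta\nabla f(\zeta))$ until $\|\zeta\|\ge n^7$. Abandon a run after $C\log n$ steps.
3. Keep $u=\zeta/\|\zeta\|$ if $te^{f(tu)}\ge c$ at $t=n^2$ and $t=n^6$. Retain one vector from each cluster, up to sign.
4. Restart the iteration from a constant multiple of each retained vector, and run it to the required precision. Determine offsets and signs from Lemma 4.2(b).

Applying $\sigma^{-1}$ to the recovered units gives the same problem with one layer fewer. The proofs are in Appendix B.

## 5 Conclusion

Invertibility and good conditioning make deep generators statistically easy to learn but leave them computationally hard. A small random perturbation of the weights removes the hardness.

The results have limits. The depth in Theorem 3.1 is a large constant, and the theorem does not cover a rounding of constant width. The exponent in Theorem 4.1 is very large and depends on $\ell$ and $\rho$. The algorithm is not gradient descent-ascent. It remains open whether time polynomial in $1/\rho$ is possible.

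## A Proofs for Section 3

### A.1 Proof of Lemma 3.2

Call the coordinates *registers*, and put $\beta=\alpha^2$.

**Basic operations.** Take two activation layers with a diagonal matrix between them. By (2), a diagonal entry $1$, $-\alpha^{-1/2}$ or $1/\alpha$ implements $\psi$, the identity or $\psi^{-1}$ respectively, up to constant rescalings before and after.

A linear map with singular values in $[c,C]$ is a product of constantly many maps with singular values close to $1$. We can separate these factors by identity pairs. Thus each of the following takes constant depth, with all singular values in $[\alpha,1/\alpha]$:

- applying a well-conditioned affine map;
- applying $\psi^{\pm1}$ to some registers while preserving the others.

Take $\omega=0$ for now, so that $\psi(t)=\max(t,\beta t)$.

Call a vector-valued function $g$ of some registers *addable* if $z\leftarrow z+Mg$ can be implemented in constant depth, restoring all other registers. Here $M$ is any matrix with $\|M\|\le1$, and $z$ is any set of registers not used in computing $g$. A sum of constantly many addable functions is addable.

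Let $\phi$ be continuous and piecewise linear, with bounded slopes and constantly many kinks $t_r\in[-1,1]$. Then $\phi(t)=c+c't+\sum_rc_r\psi(t-t_r)$ with bounded $c',c_r$. Its coordinatewise application is addable: for each $r$, shift, apply $\psi$, shear into $z$, and undo the first two steps.

If $g$ is addable and $e$ is a set of fresh registers, then
$$\phi(\psi(e)+Mg+b)\quad\text{and}\quad\phi(e+Mg+b)\tag{6}$$
are addable. We transform $e$ in place, add $\phi$ of the result to $z$, and reverse the transformation. This multiplies the depth by at most a constant.

**Simulating the circuit.** Let the circuit have $D\ge1$ layers of $s\ge m$ gates. We may write each gate as $\operatorname{sign}(w\cdot b+\vartheta)$, with integer coefficients, $\|w\|_1+|\vartheta|\le s$, and an argument that is never zero. Let $b^{(k)}$ be the values in layer $k$ on input $\operatorname{sign}x$. Put $\delta_0=1/m$, and call $x$ *good* if all $|x_j|\ge2\delta_0$.

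We construct addable functions $g^{(k)}$ with $\|g^{(k)}\|_\infty\le1$, and numbers $\delta_k\ge s^{-C}$, such that for each good $x$,
$$\|g^{(k)}/\delta_k-b^{(k)}\|_\infty\le1/(2s)\tag{7}$$
except with probability $e^{-cm}$ over the auxiliary registers. Start with $g^{(0)}$ equal to $x$ clipped to $[-\delta_0,\delta_0]$.

Given $g^{(k)}$, put $N=\lceil s^6/\delta_k\rceil^2$ and $\lambda=\delta_k/(2s^2\sqrt N)$. For each gate in the next layer, take $N$ fresh registers $e_r$ and form
$$u=2\lambda\big(w\cdot g^{(k)}/\delta_k+\vartheta\big),\qquad G=\frac1N\sum_{r=1}^N\big(\lambda-|\psi(e_r)+u|\big)_+.$$
The linear map from $g^{(k)}$ to all $sN$ copies of the $u$'s has norm at most $2\lambda\sqrt N s^{3/2}/\delta_k\le1$. So the vector of the $G$'s is addable by (6). Also $|u|\le1$ always.

Under (7), $u$ has the sign of the gate and $\lambda\le|u|\le3s\lambda$. The window $|v+u|<\lambda$ therefore lies on one side of zero. Near zero, the density of $\psi(e_r)$ is $(2\pi)^{-1/2}+O(|v|)$ on the right and $\beta^{-1}(2\pi)^{-1/2}+O(|v|)$ on the left. Hence
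$$\mathbb E[G\mid u]=\lambda^2\big(c_0+c_1\operatorname{sign}u+O(s\lambda)\big)$$
for constants $c_0>c_1>0$. By Chernoff's bound, the relative error of $G$ exceeds $c/s$ with probability at most $2e^{-c'N\lambda/s^2}\le2e^{-c's^2/2}$. So $g^{(k+1)}=G-c_0\lambda^2$ and $\delta_{k+1}=c_1\lambda^2$ satisfy (7).

**Removing the error exactly.** Put $\kappa=\delta_D/8$, and let $v$ be $a+g^{(D)}$ clipped to $[-\kappa,\kappa]$, where $g^{(D)}$ now denotes the output gate. Define
$$\pi(x,a)=2(|a|-\kappa)_++\frac{2\kappa}{\delta_0}\sum_j(3\delta_0-|x_j|)_+.$$
Then $\pi=0$ on $\Omega$, and $v-\pi$ is addable. We can therefore implement $y\leftarrow\Theta_{v-\pi}(y)$ in constant depth. This is our generator.

Suppose $x$ is good, (7) holds and $|a|\le2\kappa$. Then $|a+g^{(D)}|\ge2\kappa$, and $v=\kappa f(\operatorname{sign}x)$ exactly.

If instead $x$ is not good or $|a|>2\kappa$, then $\pi\ge2\kappa$. Both $v-\pi$ and $\kappa f-\pi$ are at most $-\kappa$, so both give the identity by (4). This proves (5).

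**Mean preactivations.** A register passing through an identity pair can be centered beforehand and shifted back afterwards. It is a $C$-Lipschitz function of $Z$, so it then has bounded $L^1$ norm. A register to which $\psi^{\pm1}$ is applied holds its own Gaussian input, modified by constantly many applications of $\pm\psi^{\pm1}$ and by additions of bounded $L^1$ norm. Thus all mean preactivations are bounded.

**Rounding.** For $0<\omega\le\kappa^3$, use the same program. Each $\phi$ changes by $O(\omega)$, and is unchanged at distance $C\omega$ from its kinks. Since $\omega\ll\delta_k/s$, (7) persists. In the first case above, $v$ remains exactly saturated. The new $\pi$ is still independent of $f$ and changes by $O(\omega)$. In the second case, both arguments of $\Theta$ are at most $-\kappa/2$, so (4) still applies. ∎

### A.2 Proof of Theorem 3.1

**A test for the hidden bit.** For $\omega=0$ we have $\Theta_\kappa(y)=\kappa\Theta_1(y/\kappa)$. Direct calculation gives $\Theta_1(0)=(1-\beta)^2/\beta>0$. By continuity and monotonicity, $\Theta_\kappa$ maps $[-c\kappa,\infty)$ into $[c\kappa,\infty)$ for some $c>0$.

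Let $h$ be the ramp that rises from $0$ at $0$ to $1$ at $c\kappa$. Then $h\circ\Theta_\kappa\ge h$, and the difference is $1$ on $[-c\kappa,0]$. For standard Gaussian $y$, it follows that
$$\mathbb Eh(\Theta_\kappa(y))-\mathbb Eh(\Theta_{-\kappa}(y))\ge c\kappa.$$
Let $\bar h$ be the midpoint of these two means. Rounding the activation, or changing the subscript of $\Theta$ by $O(\omega)$, changes each mean by $O(\omega/\kappa)=O(\kappa^2)$.

Choose a $\mathrm{poly}(m)$-Lipschitz cutoff $\chi(x,a)\in[0,1]$ supported in $\Omega$, with Gaussian mean at least $c\kappa$.

**The reduction.** Take $k$ parallel copies of the generator of Lemma 3.2, all with the same $f_K$. Here $k$ is a sufficiently large power of $m$. The total dimension is $d=k\cdot\mathrm{poly}(m)$, and $d^{-\eta}\le\kappa^3$.

Given an oracle $O$, simulate samples by using (5) with $O$ in place of $f$, and run the supposed learner. Let $\mathcal Q$ be the set of queried points. On one block define
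$$T=O(\operatorname{sign}x)\,\mathbf 1\{\operatorname{sign}x\notin\mathcal Q\}\,\chi(x,a)\,(h(y)-\bar h).$$
Let $\bar T$ be its average over the $k$ blocks. Draw polynomially many samples from the learner's output $q$, and accept if their mean of $\bar T$ is positive.

Suppose $O=f_K$. The simulation has negligible total variation error, and $\mathcal Q$ has negligible measure. So $\mathbb E_p\bar T\ge c\kappa^2$. Because $\chi$ vanishes near the orthant boundaries, $T$ is $\mathrm{poly}(m)$-Lipschitz, and $\bar T$ is $\mathrm{poly}(m)/\sqrt k$-Lipschitz. When the learner succeeds,
$$|\mathbb E_q\bar T-\mathbb E_p\bar T|\le\mathrm{poly}(m)\,d^{-\eta}=o(\kappa^2).$$
We accept with probability at least $2/3-o(1)$.

Suppose $O$ is a random function. Negating it outside $\mathcal Q$ preserves its conditional law and the learner's output, and negates $\bar T$. We accept with probability at most $1/2$. This contradicts Assumption 1. ∎

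## B Proofs for Section 4

### B.1 Tools and helper lemmas

With probability $1-e^{-cn}$, all $\|\Gamma_k\|\le3\sqrt B$, and so all singular values of the $W_k$ lie in $[1/(2R),2R]$. Fix a hidden layer $H=\sigma(Y)\in\mathbb R^d$, and condition on well-conditioned earlier layers.

The centered input $U$ of this layer is a bi-Lipschitz image of $Z$. Let $\mu$ be its law and $U'$ an independent copy. Then $\mathbb E\|U\|^2=\frac12\mathbb E\|U-U'\|^2\in[cn,Cn]$. By concentration, $\|U\|^2/n\in[c,C]$ outside a set of measure $e^{-cn}$. Write
$$Y_j=a_j+\rho\,\gamma_j\cdot U,\qquad a_j=\bar W_j\cdot U+b_j,\qquad\gamma_j\sim\mathsf N(0,I/n),$$
where $j$ indexes rows. We use $\mathbb E$ for expectation over $U$, and $\mathbf E$ for expectation over the independent rows $\gamma_j$.

**Lemma B.1.** *Let $\nu\le\Lambda\mu$ be a probability measure. Let $P$ project $L^2(\nu)$ onto a subspace of dimension at most $(Bn)^m$, where $1\le m\le\log n$. Suppose neither depends on $\gamma_j$. Then for $|t|\le n^{1/10}$,*
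$$\mathbf E\|Pe^{itY_j}\|^2\le2^{10m}e^{-ct^2}+\Lambda n^{-2}.$$

*Proof.* Put $s=\rho^2t^2$. The left side is $\operatorname{tr}(PK)$, where
$$K(U,U')=e^{it(a_j(U)-a_j(U'))}e^{-s\|U-U'\|^2/2n}=h(U)\overline{h(U')}\,e^x.$$
Here $x=s\langle U,U'\rangle/n$ and $|h(U)|^2=e^{-s\|U\|^2/n}$. Expand $e^x$ and split the series at $M=10m$.

The terms of degree below $M$ form a positive semidefinite kernel. Its trace is
$$\mathbb E_\nu\Pr\big[\mathrm{Poisson}(s\|U\|^2/n)<M\big]\le2^M(e^{-ct^2}+\Lambda e^{-cn}).$$

The remainder is pointwise at most $|x|^M/M!$, because $|h(U)h(U')|e^{|x|}\le1$. Concentration gives $\|\langle U,U'\rangle\|_{L^{2M}(\mu\otimes\mu)}\le CM\sqrt n$. So the remainder has Hilbert–Schmidt norm at most $\Lambda(Cs/\sqrt n)^M$. It contributes at most $\Lambda(Bn)^{m/2}(Cn^{-3/10})^{10m}=o(\Lambda n^{-2})$ to $\operatorname{tr}(PK)$. ∎

For fixed $j$ and complex $w$ with $\|w\|\le1$, put
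$$g_w=\exp\Big(i\sum_{k\ne j}w_k(H_k-\mathbb EH_k)\Big).$$

**Lemma B.2.** *With probability $1-O(n^{-4})$, for all such $w$, the complex measure $\mathbb E[g_w;\,Y_j\in dy]$ has a $C^2$ density $F_w$ with $|F_w|+|F_w'|+|F_w''|\le C$.*

*Proof.* Condition on the other rows, which we may assume have norm at most $2R$ as a matrix. Let $P_m$ project onto the polynomials of degree at most $m$ in $(H_k)_{k\ne j}$. This space has dimension at most $(Bn)^m$. The exponent of $g_w$ is subgaussian, so Taylor expansion gives $\|g_w\|_{L^2}\le C$ and $\|g_w-P_mg_w\|_{L^2}\le Ce^{-m}$.

Take $m=m(t)=\lceil4\log(2+|t|)\rceil$ and put $N(t)=\|P_me^{itY_j}\|$. Then
$$\sup_w|\mathbb Eg_we^{itY_j}|\le C(2+|t|)^{-4}+CN(t).$$
By Fourier inversion, it suffices to show that $\int(1+t^2)N(t)\,dt\le C$.

The integral over $|t|\le n^{1/10}$ has bounded mean by Lemma B.1. Since $N(t)$ is $C|t|$-Lipschitz in $\gamma_j$, this integral is $Cn^{2/5}$-Lipschitz. It exceeds its mean by $1$ with probability at most $e^{-cn^{1/5}}$.

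For larger $|t|$, use $\|U-U'\|\ge c\|Z-Z'\|$ to obtain
$$\mathbf EN(t)^2\le(Bn)^{m/2}\|K\|_{HS}\le(2+|t|)^{C\log n}(1+ct^2/n)^{-n/4}.$$
The remaining integral therefore has mean at most $e^{-n^{1/10}}$. Markov's inequality finishes the proof. ∎

Let $\chi(y)=\eta^{-1}(1-|y|/\eta)_+$, and let $\nu$ be $\mu$ reweighted in proportion to $\chi(Y_j)$.

**Lemma B.3.** *Fix $\eta\in(0,1]$. For $n\ge n_0(\eta)$, with probability $1-O(n^{-4})$,*
$$\mathbb E\chi(Y_j)\ge c,\qquad\operatorname{Cov}_\nu\big((H_k)_{k\ne j}\big)\succeq cI.$$
*The constant $c$ does not depend on $\eta$.*

*Proof.* In this proof $c,C$ are independent of $\eta$. Given a typical $U$, the variable $Y_j$ is Gaussian with mean $a_j$ and variance in $[c,C]$. Hence $\mathbf E\,\mathbb E\chi(Y_j)\ge c$ and $\mathbf E\,\mathbb E[\chi(Y_j)a_k^2]\le C$. The inner expectations are $C_\eta$-Lipschitz in $\gamma_j$, so they concentrate. Fix a $\gamma_j$ for which
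$$\mathbb E\chi(Y_j)\ge c,\qquad\nu\le C\mu/\eta,\qquad\mathbb E_\nu a_k^2\le C\ \text{ for all }k.$$

The $H_k$ with $k\ne j$ are now independent random elements of $L^2(\nu)$. Their second-moment operators $K_k$ have trace at most $C$. Let $V$ be spanned by the constants and by all eigenfunctions of all $K_k$ with eigenvalue above $n^{-10}$. Then $\dim V\le n^{12}$.

Put $r_k=H_k-P_VH_k$. For $k\ne l$, independence gives $\mathbf E\langle r_k,r_l\rangle^2\le Cn^{-10}$. With probability $1-O(n^{-4})$, the off-diagonal part of the Gram matrix of the $r_k$ therefore has norm at most $n^{-2}$.

To bound the diagonal, let $y$ be Gaussian with mean $a$, variance in $[c,C]$ and density $\varphi$. Integrating by parts on each half-line gives, for $\tau\ge1$,
$$\mathbf E\,\sigma(y)e^{i\tau y}=-(1-\alpha)\varphi(0)\tau^{-2}+O\big((1+|a|)\tau^{-3}\big).$$
Thus $|\mathbf E\,\mathbb E_\nu H_ke^{i\tau Y_k}|\ge c\tau^{-2}$ for each large constant $\tau$. On the other hand,
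$$|\mathbb E_\nu H_ke^{i\tau Y_k}|\le\|r_k\|+\|H_k\|\,\|P_Ve^{i\tau Y_k}\|.$$
Cauchy–Schwarz and Lemma B.1 with $m=12$ give $\mathbf E\|r_k\|\ge c\tau^{-2}-Ce^{-c\tau^2}-o(1)$. Fix $\tau$ so that this is bounded below by a positive constant.

Each $\|r_k\|$ is $C_\eta$-Lipschitz in $\gamma_k$, so all $\|r_k\|\ge c$ with probability $1-e^{-c_\eta n}$. Since $V$ contains the constants,
$$\operatorname{Var}_\nu\Big(\sum_{k\ne j}w_kH_k\Big)\ge\Big\|\sum_{k\ne j}w_kr_k\Big\|^2\ge c\sum_{k\ne j}w_k^2.\qquad∎$$

### B.2 Proof of Lemma 4.2

**The profile of a ridge.** Put $F(w)=F_w(0)$. By Lemma B.2,
$$|F(w)-\mathbb E[g_w\chi(Y_j)]|\le C\eta$$
uniformly on the complex unit ball. Letting $\eta\to0$ shows that $F$ is bounded and holomorphic, with $F(-w)=\overline{F(w)}$ for real $w$. It does not depend on $w_j$.

Now fix a small constant $\eta$. Lemma B.3 gives $F(0)\ge c$. By Cauchy's estimates along complex lines, $\log F$ has bounded derivatives up to order three on a ball of constant radius. On real vectors, $\log|F|$ is even.

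Let $-S_j$ be the Hessian of $\log|F|$ at zero. On $e_j^\perp$, the matrix $S_j$ is within $C\eta$ of the covariance in Lemma B.3. So it has the stated spectrum, and
$$\nabla\log|F|(w)=-S_jw+O(\|w\|^2).\tag{8}$$

**Asymptotics.** Put $\tau=t+w_j$, so that $|\operatorname{Im}\tau|\le1$. Then
$$\Phi(te_j+w)\exp\Big(-i\sum_{k\ne j}w_k\mathbb EH_k\Big)=\int e^{i\tau\sigma(y)}F_w(y)\,dy.$$
Insert a smooth cutoff that equals $1$ on $|y|\le\frac14\log|t|$ and vanishes one unit further out. Since $Y_j$ is subgaussian with bounded mean, this changes the integral by $O(t^{-2})$. Two integrations by parts on each half-line give
$$\int e^{i\tau\sigma(y)}F_w(y)\,dy=\Big(\frac i\tau-\frac i{\alpha\tau}\Big)F(w)+O(|t|^{-7/4}).$$
After multiplication by $it$, this equals $(1/\alpha-1)F(w)+O(|t|^{-1/2})$, uniformly in complex $w$. Cauchy's estimates let us differentiate in $w$. Together with (8), this proves (a) and (b), with $\varrho_j=(1/\alpha-1)F(0)$.

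**Covariance.** Given a real unit vector $w$, choose $j$ with $|w_j|\le d^{-1/2}$. Lemma B.3 and $\nu\le C\mu/\eta$ give $\operatorname{Var}_\mu\big(\sum_{k\ne j}w_kH_k\big)\ge c\eta$. The omitted term changes the standard deviation by $O(d^{-1/2})$. ∎

### B.3 Proof of Lemma 4.3

We show that, with the required probability, every $\xi$ with $\|\xi\|\le n^7$ satisfies the following.

(i) If $\xi$ has at most $\sqrt n$ nonzero entries, then $|\Phi(\xi)|\le C/|\xi_j\xi_k|+n^{-8}$ for all $j\ne k$.

(ii) If at least $\sqrt n$ entries have modulus at least $1$, then $|\Phi(\xi)|\le n^{-8}$.

These imply the lemma. By (ii) at $t=n^6$, fewer than $\sqrt n$ entries of the given $\xi$ reach $n^{-6}$. Deleting the others gives $\xi'$ with $\|\xi-\xi'\|\le Cn^{-11/2}$. Since $|\Phi|$ is $C$-Lipschitz, $|\Phi(n^2\xi')|\ge cn^{-2}$. By (i), $|\xi'_j\xi'_k|\le Cn^{-2}$. The largest entry of $\xi'$ is at least $cn^{-1/4}$, so the others have total norm $O(n^{-3/2})$.

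For (i) and (ii), round $\xi$ away from zero to the grid $n^{-10}\mathbb Z^d$. It suffices to prove both bounds on the grid with $n^{-9}$ in place of $n^{-8}$. There are $e^{O(n\log n)}$ relevant grid points, of which $e^{O(\sqrt n\log n)}$ are sparse.

**Moments.** Let $m=2\lceil n^{3/4}\rceil$, and let the matrix $\mathbf U$ have independent columns $U_1,\dots,U_m\sim\mu$. Take signs $\epsilon_r$, half of them positive. Then
$$\mathbf E|\Phi(\xi)|^m=\mathbb E\prod_j\varphi_j,\qquad\varphi_j=\mathbf E\exp\Big(i\xi_j\sum_r\epsilon_r\sigma(y_{jr})\Big).$$
Given $\mathbf U$, the vector $y_j$ is Gaussian with mean $(a_j(U_r))_r$ and covariance $Q=\rho^2\mathbf U^\top\mathbf U/n$.

For an integer $1\le b\le\lceil\log^2n\rceil$, the following holds except with probability $e^{-cbn}$:
$$\|Q\|\le Cb,\qquad\operatorname{tr}Q\le Cm,\qquad Q\text{ has fewer than }b\text{ eigenvalues below }c.\tag{9}$$
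Indeed, for a fixed $m\times r$ orthonormal frame $V$, the norm $\|\mathbf UV\|_F$ is a $C$-Lipschitz function of the latent Gaussians. Its second moment is $r\mathbb E\|U\|^2$. Concentration with $r=1$ and a $1/2$-net gives the first claim, and $r=m$ gives the second. For the third, take $r=b$ and a $1/n$-net of frames, whose size is $e^{O(mb\log n)}=e^{o(bn)}$.

**Proof of (i).** Use (9) with $b=1$. Then $y_j=y^0+\sqrt c\,x$, where $x$ is standard Gaussian and independent of $y^0$. Given $y^0$, the variables $\sigma(y_{jr})$ are independent, and their densities have total variation at most $C$. Thus $|\varphi_j|\le(C/|\xi_j|)^m$, and
$$\mathbf E|\Phi(\xi)|^m\le(C/|\xi_j\xi_k|)^m+e^{-cn}.$$
By Markov's inequality, the failure probability at one grid point is at most $2^{-m}+n^{9m}e^{-cn}$. A union bound over sparse grid points and pairs $j,k$ proves (i).

**Proof of (ii).** Use (9) with $b=\lceil\log^2n\rceil$. Fix a set $S$ of $\lceil\sqrt n\rceil$ indices with $|\xi_j|\ge1$. By concentration, $\sum_{j\in S}\sum_ra_j(U_r)^2\le Cm|S|$ except with probability $e^{-m|S|}$. On these events, half of the $j\in S$ satisfy $\mathbf E\|y_j\|^2\le Cm$. We claim that $|\varphi_j|\le e^{-cm/b}$ for each such $j$.

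There is a projection $\Pi$ of rank less than $b$ with $Q\succeq c(I-\Pi)$. Write $y_j=y^0+\sqrt c(I-\Pi)x$, with $x$ as before. Since $\|Q\|\le Cb$, we have $\|y^0\|^2\le Cm$ except with probability $e^{-cm/b}$. Fix such a $y^0$. At least half of its entries are bounded by a constant. Put
$$h(x)=\prod_re^{i\xi_j\epsilon_r\sigma(y^0_r+\sqrt c\,x_r)}.$$

For $\theta\in(0,1)$, replacing $(I-\Pi)x$ by $(I-\Pi+\theta\Pi)x$ changes the mean of $h$ by at most $n^9\theta$. The new law has density
$$\theta^{-\operatorname{rank}\Pi}\exp\big(-(\theta^{-2}-1)\|\Pi x\|^2/2\big)$$
with respect to the standard Gaussian. The exponential factor is an average of characters $e^{i\zeta\cdot x}$. Therefore
$$|\mathbf Eh((I-\Pi)x)|\le n^9\theta+\theta^{-b}\sup_\zeta\prod_r\Big|\mathbf Ee^{i\xi_j\epsilon_r\sigma(y^0_r+\sqrt c\,x_r)+i\zeta_rx_r}\Big|.$$

Consider a factor with $|y^0_r|\le C$. Its phase is linear on the two unit intervals adjacent to the kink, and the two slopes differ by at least a constant. So one of the slopes is bounded away from zero. The Gaussian law dominates a constant multiple of the uniform law on that interval. Hence the factor is at most $1-c$.

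Taking $\theta=e^{-c'm/b}$ with $c'$ small proves the claim. It follows that
$$\mathbf E|\Phi(\xi)|^m\le e^{-cm\sqrt n/b}+e^{-cbn}\le e^{-cn\log^2n}.$$
Markov's inequality and a union bound over the whole grid prove (ii). ∎

### B.4 Proof of Lemma 4.4

**Cumulants have bounded flattenings.** Define the symmetric Appell tensors $A_m$ by
$$\frac{e^{\xi\cdot x}}{\mathbb Ee^{\xi\cdot X}}=\sum_m\frac{\langle A_m(x),\xi^{\otimes m}\rangle}{m!}.$$
For $m\ge1$ they have mean zero. For a symmetric tensor $S$ with slices $S_a$, we have $\partial_a\langle S,A_m\rangle=m\langle S_a,A_{m-1}\rangle$. The Poincaré inequality and induction give $\mathbb E\langle S,A_m(X)\rangle^2\le C_m\|S\|_F^2$. So the $d^a\times d^b$ matrices $B_{ab}=\mathbb E[A_a\otimes A_b]$ have bounded operator norm.

With $L(\xi)=\log\mathbb Ee^{\xi\cdot X}$,
$$L(\xi+\zeta)-L(\xi)-L(\zeta)=\log\Big(1+\sum_{a,b\ge1}\frac{\langle B_{ab},\xi^{\otimes a}\otimes\zeta^{\otimes b}\rangle}{a!\,b!}\Big).$$
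Compare terms of bidegree $(a,b)$ with $a,b\ge1$. The $d^a\times d^b$ flattening of the cumulant tensor $\kappa_{a+b}$ is a fixed linear combination of symmetrized Kronecker products of the matrices $B_{a'b'}$. Its norm is therefore at most $C_{a+b}$.

**A polynomial net.** For a constant $M$, define the seminorm
$$\|v\|_*=\max_{3\le m\le M}\|\kappa_m(v,\cdot)\|,$$
where the contraction is viewed as a $d\times d^{m-2}$ matrix. The two variance terms in (3) are the squared norms of the $(1,m-1)$ and $(2,m-2)$ flattenings. Hence $\mathbb E\|g\|_*\le C_M\sqrt{\log d}$ for a standard Gaussian $g$.

Fix $\varepsilon_0>0$ and put $\theta=\varepsilon_0/(2C_M\sqrt{\log d})$. The set $\{\|v\|_*\le\varepsilon_0\}$ is symmetric, and it contains $\theta g$ with probability at least $1/2$. Shifting the Gaussian density and using $\cosh\ge1$ gives
$$\Pr\big[\|\theta g-\zeta^*\|_*\le\varepsilon_0\big]\ge\tfrac12e^{-T^2/2\theta^2}\ge d^{-C}.$$

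Draw polynomially many $g$. For each, minimize $\|\zeta-\theta g\|_*$ over $\|\zeta\|\le T$ to accuracy $\varepsilon_0$, and list the minimizer. This is a convex program of polynomial size, and inverse-polynomial estimates of the cumulants suffice for it. With probability $1-d^{-3}$, some listed point satisfies $\|\zeta-\zeta^*\|_*\le3\varepsilon_0$.

**Continuity.** The function $\Psi$ is entire, with $|\Psi(z)|\le e^{C\|z\|^2}$. Choose $M$ so that its Taylor polynomial of degree $M$ has error at most $\varepsilon_1/8$ on the complex ball of radius $T+1$.

Near zero, $\log\Psi(z)=\sum_{m\ge3}i^m\langle\kappa_m,z^{\otimes m}\rangle/m!$. So the Taylor polynomial is a fixed polynomial in the quantities $\langle\kappa_m,z^{\otimes m}\rangle$, $3\le m\le M$. Each is bounded on that ball. For complex $\|z\|\le1$, each changes by at most $C\|\zeta-\zeta^*\|_*$ between $\zeta+z$ and $\zeta^*+z$.

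For small $\varepsilon_0$ we get $|\Psi(\zeta+z)-\Psi(\zeta^*+z)|\le\varepsilon_1/2$. Cauchy's estimate gives the same bound for the gradients at $z=0$. ∎

### B.5 Proof of Theorem 4.1

Assume that Lemmas 4.2 and 4.3 hold for every hidden layer. First let $X=AH+b$, where $A$ is any square matrix with singular values in $[c,C]$. Let $v_j$ be the unit vector with $A^\top v_j=\lambda_je_j$ and $\lambda_j\in[c,C]$. The lines $\mathbb Rv_j$ are separated by constant angles. Define the tubes
$$\mathcal T_j=\{tv_j+w:\ |t|\ge t_0,\ w\perp v_j,\ \|w\|\le r\}.$$

**The tubes are invariant.** By Lemma 4.2(a), on $\mathcal T_j$,
$$\nabla f=-AS_jA^\top w+O(r^2+t_0^{-1/2}).$$
The matrix $AS_jA^\top$ has kernel $\mathbb Rv_j$, and its other eigenvalues lie in some interval $[c_0,C_0]$. Choose $\theta\le\min(c_0/4,1/C_0)$. Then choose $r$ small and $t_0$ large, so that the error term, including a small estimation error, is at most $c_0r/2$.

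One iteration produces a transverse component of norm at most $(1+\theta^2)(1-\theta c_0/2)r\le r$. It multiplies $|t|$ by a factor between $1+\theta^2/2$ and $C$. So a run that starts in $\mathcal T_j$ reaches any frequency $T'$ in $O(\log T')$ steps. It then determines $\pm v_j$ to error $O(1/T')$.

**Every tube is entered.** We have
$$\Sigma^{-1}\nabla\log|\Psi|(\zeta)=\zeta+\Sigma^{-1}\nabla f(\zeta),\qquad\Sigma\succeq cI.$$
Take $\zeta^*=Tv_j$ for a large constant $T\ge2t_0$. At this point the right side is within $CT^{-1/2}\le r/4$ of $\zeta^*$, and $|\Psi(\zeta^*)|\ge c/T$. By Lemma 4.4 with a small enough $\varepsilon_1$, Step 1 places a point in every tube.

**False candidates are removed.** A run inside a tube passes Step 3 by Lemma 4.2(a), if the threshold is small enough. By Lemma 4.3, every vector that passes is within $o(1)$ of some $\pm v_j$. The survivors thus form exactly $d$ separated clusters, up to sign. For each representative $u$, the point $2t_0u$ lies in a tube. Step 4 therefore finds every $\pm v_j$ to any inverse-polynomial accuracy.

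**Offsets and signs.** For $v=\pm v_j$, write $V=v\cdot X=\lambda H_j+\beta$. By Lemma 4.2(b),
$$\partial_t\log\mathbb Ee^{itV}=i\beta+O(t^{-1/2}),\qquad ite^{-it\beta}\,\mathbb Ee^{itV}=\varrho_j/\lambda+O(t^{-1/2}).$$
The first identity, at polynomially large $t$, determines $\beta$ to inverse-polynomial accuracy. The second, at a large constant $t$, determines the sign of $\lambda$. Both are stable under a sufficiently small inverse-polynomial error in $v$.

Thus, for any $\delta$, we obtain a well-conditioned affine map $\hat h$ with
$$\|\hat h(X)-DH\|_{L^2}\le\delta.\tag{10}$$
Here $D$ is a permutation matrix times a diagonal matrix with entries in $[c,C]$.

**Samples and stability.** The procedure uses polynomially many expectations. They are moments of constant degree, and values of the characteristic function and its gradient at frequencies at most $(n/\delta)^C$. In the tubes, the characteristic function has modulus at least $c/\|\zeta\|$. Runs outside the tubes matter only through the test in Step 3. Hence additive accuracy $(\delta/n)^C$ suffices throughout.

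Estimate each expectation from a fresh batch of polynomial size. The estimates remain accurate if the samples are replaced by coupled samples at $L^2$ distance $(\delta/n)^{C'}$, for large $C'$. Indeed, by Markov's inequality, all the replaced samples are then within any prescribed inverse-polynomial distance of the originals. The total failure probability can be made at most $1/(10\ell)$.

If $A$ is tall, then $\operatorname{Cov}X$ has $d$ eigenvalues in $[c,C]$, and the rest are zero. Project onto its estimated top $d$-dimensional eigenspace. This gives a square, well-conditioned instance, from which $X$ is reconstructed affinely to error $\delta$. In either case, inverting $\hat h$ gives a $C$-Lipschitz affine map $\mathcal A$ with
$$\|\mathcal A(DH)-X\|_{L^2}\le C\delta.\tag{11}$$

**Removing the layers.** Put $X_\ell=X$. At stage $k\ge2$ we have approximate samples of $X_k=D_kY_k$, which is a well-conditioned affine image of $H_{k-1}$. Apply (10) and (11) with accuracy $\delta_k$ to obtain $\hat h_k$, $\mathcal A_k$ and $D_{k-1}$. By positive homogeneity,
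$$D_{k-1}H_{k-1}=\sigma(D_{k-1}Y_{k-1})=\sigma(X_{k-1}).$$
So $\sigma^{-1}\circ\hat h_k$ turns fresh approximate samples of $X_k$ into approximate samples of $X_{k-1}$. The accumulated $L^2$ error is at most $C\sum_{k'\ge k}\delta_{k'}$.

Choose $\delta_1=c\varepsilon$ and $\delta_{k+1}=(\delta_k/n)^{C''}$ with $C''$ large. Every stage then receives sufficiently accurate samples. Since $\ell$ is fixed, the total cost is $(n/\varepsilon)^C$.

Finally, $X_1$ is Gaussian with covariance of rank $n$. Estimating its mean and covariance gives an affine map $\mathcal A_1$ on $\mathbb R^n$ with $W_2(\mathcal A_1(Z),X_1)\le\delta_1$. Output
$$\hat G=\mathcal A_\ell\circ\sigma\circ\mathcal A_{\ell-1}\circ\dots\circ\sigma\circ\mathcal A_1.$$
By (11) and the triangle inequality, $W_2(\hat G(Z),X)\le C\sum_k\delta_k\le\varepsilon$. The maps $\hat h_k$, composed with $\sigma^{-1}$, form the encoder. ∎
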